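# The Worst Case Optimal Value of Interval Linear Programs with Few Optimal Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs in equality form whose coefficients vary independently in intervals. If the constraint matrix is fixed, the worst case can be found in time polynomial in the input size and in the number $N$ of bases that are optimal for some realization. We ask whether a small $N$ still helps when the matrix is uncertain. We assume that each equation with an uncertain left-hand side has an uncertain right-hand side, and that no realization has a recession direction of nonpositive cost. If all realizations are feasible, we show that the optimal bases form a connected graph, and we compute the worst case optimal value in time $(m+1)^N$ times a polynomial, where $m$ is the number of equations. Polynomial dependence on $N$ is impossible unless P = NP, and the exponent cannot be made sublinear under the Exponential Time Hypothesis. If infeasible realizations are present and are disregarded, the resulting worst case finite optimal value is NP-hard to compute already for $N\le 2$.

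**Key words:** linear programming, interval analysis, interval linear programming, basis stability, parameterized complexity

## 1. Introduction

We start from a linear programming (LP) problem in equality form,

$$f(A,b,c)=\min\ c^Tx\ \text{ subject to }\ Ax=b,\ x\ge 0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$. Its value is $\infty$ if it is infeasible and $-\infty$ if it is unbounded. A set $B$ of $m$ column indices is an *optimal basis* if $A_B$ is nonsingular and

$$A_B^{-1}b\ge 0,\qquad A^TA_B^{-T}c_B\le c. \tag{2}$$

**Interval data.** An interval matrix $\boldsymbol A=[\underline A,\overline A]$ consists of all matrices lying entrywise between $\underline A$ and $\overline A$. Its midpoint is $A_c$ and its radius is $A_\Delta$, and it is *real* if $A_\Delta=0$. The same notation applies to vectors. We write $e$ for the all-ones vector, $e_i$ for a unit vector and $D_s$ for the diagonal matrix with diagonal $s$. Absolute values and signs are taken entrywise, with $\operatorname{sgn}(0)=1$. Input data are rational, and $L$ denotes their encoding length.

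**Interval linear programming.** Given $\boldsymbol A,\boldsymbol b,\boldsymbol c$, each choice of $A\in\boldsymbol A$, $b\in\boldsymbol b$, $c\in\boldsymbol c$ in (1) is a *realization*. The interval problem is *strongly feasible* if all realizations are feasible. The *worst case optimal value* $\overline f$ is the supremum of $f(A,b,c)$ over all realizations. The *worst case finite optimal value* $\overline f_{fin}$, studied by Hladík [9], is the supremum over the feasible ones.

For $s\in\{\pm1\}^m$, put

$$A^s:=A_c-D_sA_\Delta,\qquad b^s:=b_c+D_sb_\Delta,\qquad f_s:=f(A^s,b^s,\overline c).$$

Rohn's formula [6, Chapter 3], which includes the infinite cases, states that

$$\overline f=\max\ f_s\ \text{ subject to }\ s\in\{\pm1\}^m. \tag{3}$$

In particular, strong feasibility is equivalent to $\overline f<\infty$, and it implies $\overline f_{fin}=\overline f$.

Computing $\overline f$ is NP-hard [6, 15]. The classical easy case is *basis stability* [8], in which one basis $B$ is optimal for all realizations. By Beeck [2], $\overline f$ then equals

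$$\max\ \overline c_B^Tx_B\ \text{ subject to }\ \underline A_Bx_B\le\overline b,\ \ \overline A_Bx_B\ge\underline b,\ \ x_B\ge0. \tag{4}$$

A basis is *weakly optimal* if it is optimal for some realization. Let $N$ be the number of such bases. They are the nodes of a graph in which two bases are adjacent if they differ in one index. For real $A$ and $c$, Hladík [9] observed that this graph is connected, and computed $\overline f_{fin}$ by traversing it. This takes time polynomial in $L$ and $N$.

Later work on $\overline f_{fin}$ treats transportation and flow problems [7, 14], where the matrix is again real. Matrix uncertainty is known to bring new difficulties. It makes testing weak optimality of a point NP-hard [13], and maximizing the optimal value is NP-hard even if the matrix depends on a single parameter [3].

**Problem formulation.** We ask whether few weakly optimal bases still make the worst case easy when the constraint matrix is an interval matrix. To our knowledge, only the basis stable case has been settled.

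Throughout, $A_c$ has full row rank. We use two further conditions, and say so whenever they are needed.

- **(R)** If the $i$th row of $A_\Delta$ is nonzero, then $(b_\Delta)_i>0$.
- **(O)** No realization admits a vector $d\ge0$, $d\neq0$, with $Ad=0$ and $c^Td\le0$.

Condition (R) holds if $A$ is real or if $b_\Delta>0$. Condition (O) ensures that each feasible realization has a nonempty bounded set of optimal solutions. It holds, for example, if $\underline c>0$.

The answer has three parts.

1. Under (R) and strong feasibility, two LP problems per weakly optimal basis determine $\overline f$, provided a list containing these bases is given (Proposition 3). Under (R) alone, $\overline f$ is polynomially computable for each fixed $n-m$ (Proposition 4).
2. Under (R), (O) and strong feasibility, $\overline f$ can be computed without a list in time $(m+1)^NL^{O(1)}$ (Proposition 6). The order of the exponent is optimal under the Exponential Time Hypothesis (Proposition 7).
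3. Without strong feasibility, but still under (R) and (O), $\overline f$ remains polynomial for each fixed bound on $N$ (Corollary 1). In contrast, $\overline f_{fin}$ is NP-hard for $N\le2$ and $n=m+1$ (Proposition 8).

## 2. General results

We first dispose of rank deficiency.

**Proposition 1.** *Under (R) and strong feasibility, every $A\in\boldsymbol A$ has full row rank.*

*Proof.* Let $v^TA=0$. By strong feasibility, $v^Tb=0$ for all $b\in\boldsymbol b$, so $v_i=0$ whenever $(b_\Delta)_i>0$. By (R), $v$ involves only real rows of $\boldsymbol A$. Hence $v^TA_c=0$, and $v=0$. □

The same argument shows that, under (R), our assumption on $A_c$ is harmless for computing $\overline f$. If $v^TA_c=0$ with $v\ne0$, then either $v^Tb\neq0$ for some $b\in\boldsymbol b$, so that $\overline f=\infty$, or some real equation is redundant and can be removed.

### 2.1. Processing a basis

Define

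$$\varphi(y):=b_c^Ty+b_\Delta^T|y|,\qquad \gamma(y):=A_c^Ty-A_\Delta^T|y|.$$

For all $y$ and $s$ we have

$$\varphi(y)\ge (b^s)^Ty,\qquad \gamma(y)\le (A^s)^Ty, \tag{5}$$

with equalities for $s=\operatorname{sgn}(y)$. In dual terms, formula (3) for a strongly feasible problem maximizes the convex function $\varphi$ over the nonconvex set given by $\gamma(y)\le\overline c$. We reverse both the direction of optimization and the inequalities, and keep only the constraints of one index set $B$:

$$\min\ \varphi(y)\ \text{ subject to }\ \gamma(y)_B\ge\overline c_B. \tag{6}$$

Replacing $|y|$ by a variable $w$ with $-w\le y\le w$ turns (6) into an LP problem, namely the dual of (4).

Reversed inequalities of this kind appear, under basis stability, in [10], and Mráz [12] used signs of dual solutions in the search for the worst realization. What we show is that (6) recovers a globally worst realization from its basis alone, with no stability assumption.

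**Proposition 2.** *Let (R) hold and let $f_s=\overline f$. Let $B$ be an optimal basis of $(A^s,b^s,\overline c)$ with $x_B:=(A^s_B)^{-1}b^s>0$. Then (6) has a unique optimal solution $y^*$, and $f_{s^*}=\overline f$ for $s^*:=\operatorname{sgn}(y^*)$.*

*Proof.* Put $y^*:=(A^s_B)^{-T}\overline c_B$ and $s^*:=\operatorname{sgn}(y^*)$. By (5),

$$(A^{s^*})^Ty^*=\gamma(y^*)\le(A^s)^Ty^*\le\overline c.$$

Weak duality therefore gives

$$\overline f\ge f_{s^*}\ge (b^{s^*})^Ty^*=\varphi(y^*)\ge(b^s)^Ty^*=\overline f,$$

and equality holds throughout. In particular, $b_\Delta^T(|y^*|-D_sy^*)=0$. Both vectors in this product are nonnegative, so (R) implies $A_\Delta^T(|y^*|-D_sy^*)=0$, that is, $\gamma(y^*)=(A^s)^Ty^*$. Thus $y^*$ is feasible for (6), with objective value $\overline f$.

Every feasible solution $y$ of (6) satisfies

$$\varphi(y)\ge(b^s)^Ty=x_B^T(A^s_B)^Ty\ge x_B^T\gamma(y)_B\ge x_B^T\overline c_B=\overline f.$$

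Since $x_B>0$, the equality $\varphi(y)=\overline f$ forces $(A^s_B)^Ty=\overline c_B$, and hence $y=y^*$. □

To remove the assumption $x_B>0$, we apply the perturbation of Charnes [4] to all realizations in (3) at once. Scale the data so that $A_c,A_\Delta,b_c,b_\Delta,\overline c$ are integral. Let $H\ge1$ be the largest entry of $|A_c|+A_\Delta$, $|b_c|+b_\Delta$ and $|\overline c|$, and put

$$Q:=m!\,H^m,\qquad \varepsilon:=\frac1{5mHQ^3},\qquad \xi:=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^T.$$

The *perturbed problem* has the right-hand side $\tilde{\boldsymbol b}$ with midpoint $b_c+A_c\xi$ and radius $b_\Delta-A_\Delta\xi$. The entries of $A_\Delta\xi$ are at most $2H\varepsilon<1$. Under (R), the new radius is therefore nonnegative, and (R) is preserved. Moreover,

$$\tilde b^s=b^s+A^s\xi\qquad\text{for all } s\in\{\pm1\}^m. \tag{7}$$

For an $m$-element index set $B$, let $s(B)$ be the sign vector of any optimal solution of (6) formed for the perturbed problem. If there is none, let $s(B):=e$. This vector is computable in polynomial time.

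**Proposition 3.** *Assume (R) and strong feasibility. Let $\mathcal L$ be a nonempty family of $m$-element index sets that contains all weakly optimal bases. Then*

$$\overline f=\max\ f_{s(B)}\ \text{ subject to }\ B\in\mathcal L.$$

*Thus $\overline f$ and a realization attaining it are obtained from $2|\mathcal L|$ LP problems of polynomial size.*

*Proof.* The inequality "$\ge$" is obvious, so we may assume that $\overline f$ is finite. Put $\tilde f_s:=f(A^s,\tilde b^s,\overline c)$. By (7), adding $\xi$ to a feasible solution for $b^s$ gives one for $\tilde b^s$. The dual feasible set is unchanged, so $\tilde f_s$ and $f_s$ are either both finite or both $-\infty$.

Suppose they are finite. By Proposition 1, the problem $(A^s,\tilde b^s,\overline c)$ has an optimal basis $B$. Put $\kappa:=|\det A^s_B|$, so that $1\le\kappa\le Q$. By Cramer's rule and (7), the basic variable with index $j\in B$ equals

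$$(\kappa_0+\kappa_1\varepsilon+\dots+\kappa_n\varepsilon^n)/\kappa.$$

Here the $\kappa_l$ are integers with $|\kappa_l|\le Q$, we have $\kappa_j=\kappa\ne0$, and $\kappa_0/\kappa$ is the unperturbed value of the variable. As $2Q\varepsilon<1$, this number has the sign of the first nonzero $\kappa_l$. Consequently, the perturbed basic variables are positive and the unperturbed ones are nonnegative. So $B$ is also optimal for $(A^s,b^s,\overline c)$, and

$$|\tilde f_s-f_s|\le mH\cdot 2Q\varepsilon=\frac{2}{5Q^2}.$$

The finite values $f_s$ are fractions with denominators at most $Q$, so distinct ones differ by at least $1/Q^2$. Hence every maximizer of $\tilde f_s$ also maximizes $f_s$.

Now take a maximizer $s$ of $\tilde f_s$ and its basis $B$ as above. This basis is weakly optimal for the original problem, so $B\in\mathcal L$. By Proposition 2 applied to the perturbed problem, $s(B)$ maximizes $\tilde f_s$. Therefore $f_{s(B)}=\overline f$. □

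The method of [9] maximizes the optimal value over the realizations for which $B$ is optimal, and this subproblem is NP-hard in general [9, Proposition 7]. Proposition 3 avoids it, and does not even test weak optimality. The second LP problem, which evaluates $f_{s(B)}$, cannot be replaced by the value of (6).

**Example 1.** *In the problem*

$$\min\ x_1+x_2\ \text{ subject to }\ [1,4]x_1+[2,3]x_2=[1,2],\ x\ge0,$$

*both $\{1\}$ and $\{2\}$ are weakly optimal.* The optimal values of (6) are $2$ and $1$, attained at $y=1$ and $y=\frac12$, respectively. The first value exceeds $\overline f=1$. Both solutions nevertheless have the sign $s=1$, which gives the worst realization $x_1+2x_2=2$.

### 2.2. Few nonbasic variables

Taking all index sets for $\mathcal L$ gives an alternative to the $2^m$ problems in (3). It can also be used to test strong feasibility.

**Proposition 4.** *Under (R), the value $\overline f$ and a realization attaining it can be computed in time $\binom{n+2}{m}L^{O(1)}$, and hence in time $(m+1)^{n-m}L^{O(1)}$. In particular, under (R), computing $\overline f$ and checking strong feasibility are polynomial problems for each fixed $n-m$.*

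*Proof.* For $i=0,\dots,m$, let $\Sigma_i$ be the system $\boldsymbol Ax=\boldsymbol b$, $x\ge0$, with the equations $i+1,\dots,m$ fixed at their midpoints. The real system $\Sigma_0$ is checked directly. Suppose that $\Sigma_{i-1}$ is strongly feasible, and consider the interval problem

$$\min\ \zeta^++\zeta^-\ \text{ subject to }\ Ax+e_i(\zeta^+-\zeta^-)=b,\ \ x,\zeta^+,\zeta^-\ge0,$$

where $(A,b)$ ranges over the realizations of $\Sigma_i$.

This problem satisfies (R), and its midpoint matrix has full row rank. It is strongly feasible, since the equations other than the $i$th belong to a realization of $\Sigma_{i-1}$, and $\zeta^\pm$ absorb the residual of the $i$th one. Apply Proposition 3 with all $\binom{n+2}{m}$ index sets. If the worst value is zero, then $\Sigma_i$ is strongly feasible. Otherwise we have found an infeasible realization, and $\overline f=\infty$.

If $\Sigma_m$ is strongly feasible, we apply Proposition 3 to the original problem. The second time bound follows from $\binom{m+k}{m}\le(m+1)^k$. □

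## 3. Basis approach with $A$ interval

Usually no list of weakly optimal bases is available. We show that these bases involve only few columns altogether, and then we generate the columns as they are needed.

### 3.1. The graph of weakly optimal bases

Connectivity is more delicate than for a real matrix. An optimal basis can become singular in a limit, so the set of realizations for which it is optimal need not be closed.

**Proposition 5.** *Under (R), (O) and strong feasibility, the graph of weakly optimal bases is connected. Consequently, the union of these bases has at most $m+N-1$ elements.*

*Proof.* By (O) and Proposition 1, every realization has an optimal basis.

*One realization.* We recall why the optimal bases of a single LP problem lie in one component.

First, the feasible bases of any full-rank system in standard form are connected by exchanges. To reach a feasible basis $B'$, minimize the sum of the variables outside $B'$ by the simplex method with Bland's rule. This ends at the basic solution of $B'$, and the bases containing the support of this solution are linked by ordinary basis exchanges.

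The same fact applies to the dual problem. If the rows of $K$ form a basis of the null space of $A$, then the dual slack vectors are described by $Kz=Kc$, $z\ge0$. The feasible bases of this system are the complements of the dual feasible bases of $A$.

Now let $B,B'$ be optimal. Let $y$ be the dual solution of $B$, let $J$ be the support of the primal solution of $B'$, and put $T:=\{j:(A^Ty)_j=c_j\}$. Then $B\subseteq T$, and $J\subseteq T$ by complementarity. Choose a basis $B''$ with $J\subseteq B''\subseteq T$; it is optimal. All primal feasible bases inside $T$ are optimal, which links $B$ to $B''$. All dual feasible bases containing $J$ are optimal, which links $B''$ to $B'$.

*Paths of realizations.* Call a path of realizations, parametrized by a compact interval, *regular* if each basis is optimal on a closed set of parameters. All bases optimal somewhere on a regular path lie in one component. Indeed, the components divide the parameter interval into finitely many closed sets, and these are disjoint by the previous step.

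By (2), every segment along which $A$ is constant is regular. It thus suffices to join arbitrary $A',A''\in\boldsymbol A$ by a regular path with some fixed $b^*\in\boldsymbol b$ and $c\in\boldsymbol c$.

Let $A(\tau)$ lead from $A'$ to $A''$ by changing one entry at a time. On the segment where the entry $(i,j)$ changes, $\det A(\tau)_B$ is affine in $\tau$. If it vanishes identically, then $B$ is never optimal on this segment. Otherwise it has at most one zero $\tau_0$ there. If it has one, then $j\in B$ and the cofactor of the changing entry is nonzero. The rows of $A(\tau_0)_B$ other than the $i$th are then independent, so there is $v$ with

$$v^TA(\tau_0)_B=0,\qquad v_i\neq0.$$

By (R) we have $(b_\Delta)_i>0$, so the hyperplane $v^Tb=0$ does not contain $\boldsymbol b$. There are finitely many segments and bases, and we choose $b^*\in\boldsymbol b$ outside all the resulting hyperplanes.

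Fix any $c\in\boldsymbol c$. Suppose that $B$ is optimal for $(A(\tau_l),b^*,c)$, where $\tau_l\to\tau_0$ within one segment. The basic solutions $x^l$ satisfy $c^Tx^l\le\overline f<\infty$. They are bounded, since otherwise a subsequence of $x^l/\|x^l\|$ would converge to a vector excluded by (O). An accumulation point $x$ of $x^l$ satisfies $A(\tau_0)_Bx_B=b^*$.

If $A(\tau_0)_B$ were singular, this would give $v^Tb^*=0$, contrary to the choice of $b^*$. Hence it is nonsingular, and (2) holds at $\tau_0$ by continuity. The path is regular, and the graph is connected.

Finally, order the bases so that each one after the first is adjacent to an earlier one. Each of them adds at most one new index to the union. □

Condition (R) cannot be dropped from Proposition 5.

**Example 2.** *Minimize $3x_3+x_4+x_5$ subject to*

$$[0,1]x_1+x_2=0,\quad x_1+x_3=2,\quad x_1+x_4-x_5=1,\quad x\ge0.$$

The problem is strongly feasible and satisfies (O). For a positive value of the interval coefficient, the optimum is $(0,0,2,1,0)^T$ and the only optimal basis is $\{1,3,4\}$. For the value zero, the optimum is $(2,0,0,0,1)^T$ and the only optimal basis is $\{1,2,5\}$. The graph consists of two isolated nodes.

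### 3.2. Generating the columns

**Proposition 6.** *Under (R), (O) and strong feasibility, the value $\overline f=\overline f_{fin}$ and a realization attaining it can be computed in time $(m+1)^NL^{O(1)}$. Neither $N$ nor the weakly optimal bases need to be known.*

*Proof.* For an index set $S$, let $\overline f_S$ be the worst case optimal value of the problem restricted to the columns in $S$. Clearly $\overline f_S\ge\overline f$. Start with $S$ equal to an optimal basis of $(A_c,b_c,\overline c)$, and repeat the following steps.

1. Compute $\overline f_S$, possibly infinite, and a realization of the restricted problem attaining it.
2. Extend it to a realization $(A,b,c)$ of the whole problem by taking midpoints outside $S$. If $f(A,b,c)=\overline f_S$, stop.
3. Otherwise find an optimal basis $B$ of $(A,b,c)$ and put $S:=S\cup B$.

The restricted problem inherits (R), and its midpoint matrix has full row rank by the initial choice of $S$. Step 1 can therefore be carried out by Proposition 4. The basis in Step 3 exists by (O) and Proposition 1, and it can be found in polynomial time [11].

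On termination, $\overline f\le\overline f_S=f(A,b,c)\le\overline f$, so the output is correct. In Step 3 we have $f(A,b,c)<\overline f_S$. Hence $B\not\subseteq S$, and there are at most $n$ iterations.

The set $S$ is always a union of weakly optimal bases, so $|S|-m\le N-1$ by Proposition 5. Proposition 4 now gives the time bound. □

**Corollary 1.** *For each fixed $N_0$, computing $\overline f$ is a polynomial problem on instances that satisfy (R), (O) and $N\le N_0$, whether or not they are strongly feasible.*

*Proof.* Run the above algorithm. Stop with the answer $\infty$ if it meets an infeasible or rank deficient realization of the whole problem, or if $|S|\ge m+N_0$. By Propositions 1 and 5, each of these events rules out strong feasibility. A regular termination is correct by the same inequalities as before. □

## 4. Intractable cases with few bases

Both reductions start from the following problem. A graph $G$ has $\nu$ vertices, partitioned into nonempty cliques $V_1,\dots,V_k$. Its independence number thus satisfies $\alpha(G)\le k$, and we ask whether $\alpha(G)=k$. This is the multicolored independent set problem. It is NP-hard, and under the Exponential Time Hypothesis (ETH) it cannot be solved in time $F(k)\nu^{o(k)}$ for any computable $F$ [5, Chapters 13 and 14].

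**A bilinear form.** Let $g(v)$ be the index of the clique containing the vertex $v$. Let $M$ be the identity matrix minus the adjacency matrix of $G$. For $t,\tau\in[0,1]^\nu$, define

$$\sigma_g:=\sum_{v\in V_g}\tau_v(Mt)_v,\qquad \lambda_v:=2-(M(t+\tau))_v .$$

We use a bilinear variant of the known box formulations of $\alpha(G)$, cf. [1]:

$$\sigma_1+\dots+\sigma_k=\tau^TMt\le\alpha(G). \tag{8}$$

It suffices to check (8) for 0–1 vectors. For these, $(Mt)_v=1$ if $v$ is an isolated vertex of the subgraph induced by the support of $t$, and $(Mt)_v\le0$ otherwise. The isolated vertices form an independent set, which proves (8). Equality holds if $t=\tau$ is the indicator vector of a maximum independent set.

We also need

$$\lambda_v\ge0,\qquad \sigma_{g(v)}\ge1-\nu\lambda_v. \tag{9}$$

To see this, write $\lambda_v$ as a sum of nonnegative terms,

$$\lambda_v=(1-(Mt)_v)+(1-\tau_v)+\sum_{v'\text{ adjacent to }v}\tau_{v'}.$$

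Since $\tau_v\le1$ and $(Mt)_v\le1$, we have $\tau_v(Mt)_v\ge1-(1-(Mt)_v)-(1-\tau_v)$. Every other vertex $v'\in V_{g(v)}$ is adjacent to $v$ and contributes at least $-\nu\tau_{v'}$ to $\sigma_{g(v)}$. Summing gives (9).

**An interval system.** Put $\eta:=1/(2k^2\nu)$ and $\delta:=\eta/(14\nu^2)$. For variables $z\in\mathbb R^k$ and $p,q,h,u\in\mathbb R^\nu$, consider the $4\nu$ equations

$$\begin{aligned}
p_v&=1+\delta z_{g(v)}, &\qquad q_v-[0,1]\,p_v&=[\delta,2\delta],\\
h_v&=1+\delta (Mq)_v, &\qquad u_v-[0,1]\,h_v&=[\delta,2\delta].
\end{aligned} \tag{10}$$

They satisfy (R). In a realization, let $\tau_v$ and $t_v$ be the values chosen from $[0,1]$ at $p_v$ and $h_v$, respectively. The system is triangular, and it determines $p,q,h,u$ as affine functions of $z$.

For $z\in[0,1]^k$, we successively obtain

$$|q_v-\tau_v|\le3\delta,\qquad |h_v-1|\le2\nu\delta,\qquad |u_v-t_v|\le4\nu\delta. \tag{11}$$

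Moreover, all of $p,q,h,u$ are positive, and $e^Tu\le2\nu$. Since $M$ is symmetric, substitution in (10) yields

$$e^Tu=\omega+\delta^2\sum_{g=1}^k\sigma_gz_g, \tag{12}$$

where $\omega\in(0,2\nu]$ depends on the realization but not on $z$.

### 4.1. The worst case optimal value

**Proposition 7.** *Consider computing $\overline f$ for strongly feasible problems that satisfy (R) and (O).*

1. *Unless P = NP, this cannot be done in time polynomial in $L$ and $N$.*
2. *Under ETH, it cannot be done in time $F(N)L^{\psi(N)}$, where $F,\psi$ are computable nondecreasing functions and $\psi(N)=o(N)$.*

*Proof.* Add variables $\theta\in\mathbb R$ and $w\in\mathbb R^\nu$, and require all variables to be nonnegative. Minimize $e^Tu+(6\nu/\eta)\,\theta$ subject to (10), $e^Tz=1$, and

$$w_v=2-(M(q+u))_v+\theta+\eta-2k\eta z_{g(v)}\qquad\text{for all }v.$$

There are $m=5\nu+1$ equations, and they are linearly independent in every realization. The problem satisfies (R). It is strongly feasible, as $\theta$ may be arbitrarily large. A recession direction vanishes in $z,p,q,h,u$ and has $w=\theta e$, so (O) holds as well.

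Since $\nu(3\delta+4\nu\delta)\le\eta/2$, the estimates (11) give

$$\bigl|\,w_v-(\lambda_v+\theta+\eta-2k\eta z_{g(v)})\,\bigr|\le\eta/2. \tag{13}$$

*Suppose that $\alpha(G)=k$.* Choose $t=\tau$ as the indicator vector of an independent set of size $k$. This set meets every clique $V_g$, and $\lambda_v=0$ for its vertices. Any feasible solution has $z_g\ge1/k$ for some $g$. For the chosen vertex $v\in V_g$, (13) gives $0\le w_v\le\theta-\eta/2$. Hence $\overline f\ge3\nu$.

*Suppose that $\alpha(G)\le k-1$.* Fix a realization and omit the constraint $w\ge0$ for a moment. By (12), the optimal solutions of this relaxation are exactly those with $\theta=0$ and with $z$ supported on the indices that minimize $\sigma_g$.

For such an index, (8) gives $\sigma_g\le1-1/k$. By (9), every $v\in V_g$ then has $\lambda_v\ge1/(k\nu)=2k\eta$. So each optimal solution of the relaxation satisfies $\lambda_v\ge2k\eta z_{g(v)}$ for all $v$, and $w>0$ by (13). The realization therefore has the same optimal solutions as its relaxation.

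In each of these solutions, the $5\nu$ variables $p,q,h,u,w$ and at least one $z_g$ are positive. Every optimal basis thus consists of $p,q,h,u,w$ and exactly one $z_g$. We conclude that $N\le k$ and $\overline f\le2\nu$.

Now suppose that an algorithm of either kind exists. Run it on our instance, whose size is polynomial in $\nu$, for the number of steps that its time bound allows when $N\le k$. We have $\alpha(G)\le k-1$ if and only if it stops within this time and returns a value at most $2\nu$. This solves the multicolored independent set problem in polynomial time in the first case, and in time $F'(k)\nu^{o(k)}$ with computable $F'$ in the second. □

### 4.2. The worst case finite optimal value

With a single weakly optimal basis $B$, infeasible realizations do no harm. Suppose that (O) holds and all $A\in\boldsymbol A$ have full row rank. Then $B$ is optimal for every feasible realization. By the Oettli–Prager theorem [6, Chapter 2], the feasible points of (4) are exactly the nonnegative solutions of the systems $A_Bx_B=b$ with $A\in\boldsymbol A$, $b\in\boldsymbol b$. So (4) equals $\overline f_{fin}$.

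A second basis already makes the problem intractable.

**Proposition 8.** *It is NP-hard to distinguish $\overline f_{fin}=0$ from $\overline f_{fin}=1$. This holds even if $N\le2$, $n=m+1$, conditions (R) and (O) are satisfied, and every $A\in\boldsymbol A$ has full row rank.*

*Proof.* In (10), replace all of $z_1,\dots,z_k$ by one variable $z$, and add scalar variables $z'$ and $w$. With all variables nonnegative, minimize $z$ subject to (10) and

$$z+z'=1,\qquad -e^Tu+\delta^2\left(k-\tfrac12\right)z+w=[-3\nu,0].$$

There are $4\nu+3$ variables and $4\nu+2$ equations, linearly independent in every realization. Condition (R) holds. There is no nonzero recession direction, so (O) holds too.

Let $\beta$ be the value chosen from $[-3\nu,0]$, and put $\mu:=\delta^2(k-\frac12-\tau^TMt)$. By (12), eliminating the positive variables $p,q,h,u$ leaves

$$\min\ z\ \text{ subject to }\ z+z'=1,\ \ \mu z+w=\beta+\omega,\ \ z,z',w\ge0. \tag{14}$$

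A feasible basis contains $p,q,h,u$, so it omits exactly one of $z,z',w$. If it omits $z'$, then $z'$ has reduced cost $-1$ and the basis is not optimal. Hence $N\le2$.

If $\alpha(G)\le k-1$, then $\mu>0$ in every realization by (8). Problem (14) is then feasible exactly when $\beta+\omega\ge0$, which happens for instance at $\beta=0$. In that case $z=0$ is feasible. Thus $\overline f_{fin}=0$.

If $\alpha(G)=k$, choose $t,\tau$ with $\tau^TMt=k$, so that $\mu=-\delta^2/2$. Put $\beta:=\mu-\omega$, which lies in $[-3\nu,0]$. The second equation of (14) becomes $w=\mu(1-z)$, and the only feasible value is $z=1$. Since $z\le1$ in every realization, $\overline f_{fin}=1$. □

On these instances $\overline f$ is computable in polynomial time, by either Proposition 4 or Corollary 1. The difficulty comes entirely from disregarding the infeasible realizations.

## 5. Conclusion

For a real constraint matrix, few weakly optimal bases make the worst case easy. For an interval matrix, under (R) and (O), the two notions of the worst case behave differently. The value $\overline f$ is polynomially computable for any fixed number of such bases, although under ETH the degree of the polynomial cannot be sublinear in this number. The value $\overline f_{fin}$ is NP-hard with two bases.

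Two questions remain. Example 2 shows that connectivity needs (R), but we do not know whether the complexity bounds in Propositions 4 and 6 need it. We also do not know whether polynomial dependence on $N$ is restored for strongly feasible problems whose optimal solution sets have bounded dimension.

## References

[1] Abello, J., Butenko, S., Pardalos, P. M. and Resende, M. G. C. (2001). Finding independent sets in a graph using continuous multivariable polynomial formulations. Journal of Global Optimization, 21(2), 111–137.

[2] Beeck, H. (1978). Linear programming with inexact data. Technical report TUM-ISU-7830, Technical University of Munich.

[3] Boveroux, L., Carvalho, M., Lodi, A. and Louveaux, Q. (2026). On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422.

[4] Charnes, A. (1952). Optimality and degeneracy in linear programming. Econometrica, 20(2), 160–170.

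[5] Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M. and Saurabh, S. (2015). Parameterized Algorithms. Cham: Springer.

[6] Fiedler, M., Nedoma, J., Ramík, J., Rohn, J. and Zimmermann, K. (2006). Linear Optimization Problems with Inexact Data. New York: Springer.

[7] Garajová, E. and Rada, M. (2023). Interval transportation problem: feasibility, optimality and the worst optimal value. Central European Journal of Operations Research, 31(3), 769–790.

[8] Hladík, M. (2014). How to determine basis stability in interval linear programming. Optimization Letters, 8(1), 375–389.

[9] Hladík, M. (2018). The worst case finite optimal value in interval linear programming. Croatian Operational Research Review, 9(2), 245–254.

[10] Hladík, M. (2025). Range of optimal values in absolute value linear programming with interval data. arXiv:2510.04604.

[11] Megiddo, N. (1991). On finding primal- and dual-optimal bases. ORSA Journal on Computing, 3(1), 63–65.

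[12] Mráz, F. (1998). Calculating the exact bounds of optimal values in LP with interval coefficients. Annals of Operations Research, 81, 51–62.

[13] Rada, M., Hladík, M. and Garajová, E. (2017). Testing weak optimality of a given solution in interval linear programming revisited: NP-hardness proof, algorithm and some polynomial cases. arXiv:1712.00350.

[14] Rada, M., Hladík, M., Radová Garajová, E., Carrabs, F., Cerulli, R. and D'Ambrosio, C. (2026). Minimum cost network flow with interval capacities: The worst-case scenario. arXiv:2602.01360.

[15] Rohn, J. (1997). Complexity of some linear problems with interval data. Reliable Computing, 3(3), 315–323.
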